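# Second-order efficiency and bandwidth choice for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order and the sign of the second-order term in the minimax mean squared error of linear quantile regression. The data are i.i.d., with a fixed number $d$ of bounded continuous regressors whose density is bounded above and below. The conditional error density is bounded away from zero at the quantile, and has Hölder smoothness $r>1$ in the error and $s>0$ in the regressors. If $d/s<4r-1/r$, the semiparametric efficiency bound can be undercut uniformly over the model, and the largest uniform relative gain is of order $n^{-1/(2r+1)}$. If $d/s>4r-1/r$, every estimator exceeds the bound somewhere, and the smallest worst-case relative loss is of order $n^{-2/(2+1/r+d/s)}$.

In the first regime we then ask whether the gain survives when $r$ is unknown. The answer depends on how many coefficients enter the loss. For three or more, an explicit Stein-type correction attains the optimal order over any compact range of $r$. For two, an estimator that stays below the bound on a rougher class loses a factor $\log n$ of the gain on a smoother class, up to iterated logarithms. For one, it keeps only the geometric mean of the two gains, up to logarithms.

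JEL classification: C13; C14; C21

Keywords: Quantile regression; Second-order efficiency; Bandwidth choice; Stein estimation

## 1 Introduction

This paper studies how accurately quantile regression coefficients can be estimated once first-order efficiency has been achieved. The estimator of Koenker and Bassett (1978) is generally inefficient under a conditional quantile restriction. The efficiency bound is attained by the weighted estimators of Newey and Powell (1990) and Zhao (2001), and by the conditional empirical likelihood (CEL) and smoothed conditional empirical likelihood (SCEL) estimators of Otsu (2003, 2008). SCEL smooths twice, once across the regressors and once in the indicator function. First-order theory cannot rank these estimators or select their bandwidths, and Otsu (2003) leaves both problems open. Three issues are involved.

(i) *Estimated weights.* Efficiency requires the conditional error density at zero, which must be learned explicitly or implicitly. This raises the mean squared error (MSE) by an amount that grows with the number of regressors.

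(ii) *Smoothing.* Smoothing the indicator can lower the MSE (Kaplan and Sun (2017), Fernandes, Guerre, and Horta (2021)). This works against (i), so even the sign of the best second-order term is unclear.

(iii) *Unknown smoothness.* The best bandwidth depends on the unknown error distribution. One would like a data-driven rule that collects the gain when it is available and does no harm otherwise.

We treat these issues by a minimax analysis over all estimators. The criterion is the excess of $n$ times the MSE over the efficiency bound. We assume i.i.d. data, $d$ continuous regressors with a density bounded above and below on a cube, and a conditional error density that is bounded below at zero. The latter has smoothness $r>1$ in the error and $s$ in the regressors. Put
$$\gamma_n(r)=n^{-1/(2r+1)},\qquad \ell_n(r,s)=n^{-2/(2+1/r+d/s)}. \tag{1}$$
Our first result is that the minimax excess lies between $c\ell_n-C\gamma_n$ and $C\ell_n-c\gamma_n$ for positive constants $c$ and $C$. It therefore changes sign at $d/s=4r-1/r$. For example, if $r=s=2$, the bound can be undercut uniformly with up to 14 continuous regressors. With 16 or more, no estimator stays below it.

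Our second result concerns (iii), in the regime where a gain is possible. Let the loss be the sum of the squared errors of $k$ coefficients. If $k\ge3$, one estimator gains the order $\gamma_n(r)$ simultaneously for all $r$ in a compact range. If $k\le2$, this is impossible: any estimator with the full gain on a smooth class suffers a loss of the same order on a rougher class. We find the gain that is compatible with doing no harm, up to logarithms for $k=1$ and iterated logarithms for $k=2$. The correction for $k\ge3$ also improves the Koenker–Bassett estimator, with no smoothness in the regressors.

Higher order theory for moment models has mostly compared members of a given family of estimators. Newey and Smith (2004) treat finitely many smooth moments. Linton (2002) and Donald, Imbens, and Newey (2009) expand particular estimators under smooth conditional restrictions, and Franguridi, Gafarov, and Wüthrich (2020) study the bias of quantile estimators. The gain from smoothing a sample quantile goes back at least to Falk (1984). These papers, like those cited in (ii), do not give a second-order bound over all estimators in our model.

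The closest minimax results are for other models. Golubev and Levit (1996) find a negative second-order term for a distribution function. Golubev and Härdle (2000) and Dalalyan, Golubev, and Tsybakov (2006) find positive terms for partially linear and shift models. In the shift model, Dalalyan (2007) uses Stein shrinkage to adapt to smoothness at no cost, although the parameter is scalar. In quantile regression both signs occur, and adaptation for a scalar parameter fails.

Our tools have classical sources. The division between $k\le2$ and $k\ge3$ is that of Stein (1956) and Brown (1971), whose connection with second-order risk was developed by Levit (1982). The adaptive estimator uses superharmonic functions as in Stein (1981), and sums of them as in George (1986). Cheng, Liao, and Shi (2019) use Stein-type averaging to exploit possibly invalid moments at first order. Here the extra moment states that the error density has no jump at the quantile.

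Section 2 describes the setup. Section 3 derives the second-order bound. Sections 4 and 5 treat unknown smoothness, Section 6 gives two extensions, and Section 7 concludes. The appendices contain the proofs and auxiliary lemmas.

## 2 Setup and background

Let $z_i=(y_i,x_i')'$, $i=1,\dots,n$, have law $P$, with $x_i\in\mathbb R^q$. For a fixed $\tau\in(0,1)$, put $\psi(e)=\tau-I(e\le0)$ and $\sigma^2=\tau(1-\tau)$. The model is
$$y=x'\beta_0+\epsilon,\qquad E[\psi(\epsilon)\mid x]=0. \tag{2}$$
Let $f(e|x)$ be the conditional density of $\epsilon$, and let $w_0(x)=f(0|x)$. The efficiency bound of Newey and Powell (1990) is
$$V(P)=\sigma^2E[w_0(x)^2xx']^{-1}.$$

The parameter of interest is $\theta_0=\Lambda\beta_0$, where $\Lambda$ is a fixed $k\times q$ matrix with $\Lambda\Lambda'=I_k$. Typically $\Lambda$ selects $k$ coefficients. The *excess risk* of an estimator $\hat\theta$ is
$$\Delta_n(\hat\theta,P)=nE_P|\hat\theta-\theta_0|^2-\operatorname{tr}\{\Lambda V(P)\Lambda'\}. \tag{3}$$
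An excess risk of $\delta_n$ corresponds to a loss of the order of $n\delta_n$ observations.

For $t>0$ and $m=\lceil t\rceil-1$, the Hölder norm $\|F\|_t$ is the largest of the sup norms of the derivatives of $F$ of order at most $m$, and of the quotients $|D^mF(a)-D^mF(a')|/|a-a'|^{t-m}$ over $0<|a-a'|\le1$.

**Assumption 1.** *Assume that*

*(i) the $z_i$ are i.i.d., (2) holds, and $|\beta_0|\le M$;*

*(ii) $|x|\le M$ and $E[xx']\succeq M^{-1}I_q$;*

*(iii) $f(0|x)\ge M^{-1}$ and $\|f(\cdot|x)\|_r\le M$ for every $x$.*

**Assumption 2.** *Assume that*

*(i) $x=(1,u')'$, where $u\in[0,1]^d$, $d\ge1$, has a density between $M^{-1}$ and $M$;*

*(ii) for every $e$, the function $u\mapsto f(e|x)$ has $\|\cdot\|_s$ norm at most $M$.*

Let $\mathcal Q(r)$ be the set of laws that satisfy Assumption 1, and $\mathcal P(r,s)$ the set that satisfy both assumptions. These sets decrease in $r$. The regressor density is unknown and need not be smooth, and no moments of $\epsilon$ are required.

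Throughout, $M$ is fixed and at least a constant that depends only on $\tau$, $q$, and the smoothness indices. This ensures that the classes contain the laws used in our lower bounds. The constants $c,C>0$, and the meaning of "large $n$", depend only on these quantities, on $M$ and $\Lambda$, and on the kernels.

A quantile regression weighted by a function $w$ with values in $[M^{-1},M]$ has the influence function
$$\varphi_w(z)=\Lambda E[w(x)w_0(x)xx']^{-1}w(x)x\,\psi(\epsilon) \tag{4}$$
for $\theta_0$. The choice $w=1$ gives the conventional estimator, and $w=w_0$ is efficient.

## 3 Second-order efficiency bound

In this section the smoothness is known. Define
$$\Delta_n^*(r,s)=\inf_{\hat\theta}\sup_{P\in\mathcal P(r,s)}\Delta_n(\hat\theta,P).$$
A negative value means that one estimator is below the efficiency bound at every law in the class. Superefficiency at isolated laws cannot produce this.

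**Theorem 3.1.** *Let $r>1$ and $s>0$. For large $n$,*
$$\Delta_n^*(r,s)\ge c\,\ell_n(r,s)-C\gamma_n(r).$$

This bound applies to CEL and SCEL with any kernels and any data-driven bandwidths. We now construct an estimator that attains its order. Let
$$a_n=\ell_n^{1/(2r)},\qquad b_n=1/\lceil\ell_n^{-1/(2s)}\rceil .$$
Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Split the sample into four folds whose sizes differ by at most one. For fold $l$, compute the following three objects, each from a different one of the other folds.

(a) The pilot $\tilde\beta_l$ is the Koenker–Bassett estimator over $\{|\beta|\le2M\}$.

(b) The weight $\hat w_l$ is the least squares fit of $a_n^{-1}K((y-x'\tilde\beta_l)/a_n)$ by polynomials in $u$ of degree $\lceil s\rceil-1$ on cubes of side $b_n$. It is truncated to $[M^{-1},M]$.

(c) The matrix $\hat J_l$ is the average of $\frac12n^{1/3}\hat w_l(x)xx'I(|y-x'\tilde\beta_l|\le n^{-1/3})$. Its eigenvalues below $M^{-3}$ are raised to $M^{-3}$.

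For $i$ in fold $l$, put $\tilde\epsilon_i=y_i-x_i'\tilde\beta_l$. A cross-fitted version of the Newey–Powell estimator is
$$\bar\theta=\frac1n\sum_{l=1}^4\ \sum_{i\in\text{fold }l}\Lambda\{\tilde\beta_l+\hat J_l^{-1}\hat w_l(x_i)x_i\psi(\tilde\epsilon_i)\}. \tag{5}$$

Next, take a smooth function $\kappa$ supported in $[-1,1]$ such that
$$\int_0^1\kappa(e)\,de=1,\qquad \int e^j\kappa(e)\,de=0\quad\text{for }j=0,\dots,\lceil r\rceil-1. \tag{6}$$
Such a function exists because these linear functionals are linearly independent. Define the *jump statistic*
$$\hat T(h)=\frac1{\sqrt n\,h}\sum_{i=1}^n\Lambda x_i\,\kappa(\tilde\epsilon_i/h). \tag{7}$$
It estimates $\sqrt n\,E[\Lambda x\{f(0+|x)-f(0-|x)\}]$, which is zero in our model. Smoothing the indicator adds to $\psi(e)$ a function of $e/h$ supported near zero, so it implicitly uses a statistic of this kind.

The statistic has variance of order $1/h$. Its covariance with the normalized sum of *any* influence function (4) is approximately $I_k$, because the unknown density cancels (Lemma B.4). It can therefore serve as a control variate. For a small constant $c_0>0$, let
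$$\hat\theta=\bar\theta-\frac{c_0}{\sqrt n}\,\frac{h\hat T(h)}{(1+h|\hat T(h)|^2)^{1/2}},\qquad h=\gamma_n(r). \tag{8}$$

**Theorem 3.2.** *Let $r>1$ and $s>0$. If $c_0$ is sufficiently small, then for large $n$ the estimator (8) satisfies*
$$\sup_{P\in\mathcal P(r,s)}\Delta_n(\hat\theta,P)\le C\ell_n(r,s)-c\,\gamma_n(r).$$

Comparing the exponents in (1) gives the following.

**Corollary 3.1.** *Let $r>1$ and $s>0$.*

*(i) If $d/s<4r-1/r$, then $-\Delta_n^*(r,s)\asymp n^{-1/(2r+1)}$.*

*(ii) If $d/s>4r-1/r$, then $\Delta_n^*(r,s)\asymp n^{-2/(2+1/r+d/s)}$.*

Thus $(a_n,b_n,h)$ are rate-optimal bandwidths on both sides of the threshold. The construction uses two different scales in the error: the bandwidth $a_n$ for learning the weights is of larger order than the bandwidth $h$ for modifying the indicator. At the threshold itself we obtain $|\Delta_n^*|\le C\gamma_n(r)$ and do not determine the sign.

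## 4 Bandwidth choice: three or more coefficients

Suppose now that $r$ is only known to lie in $[r_1,r_2]$, where $1<r_1<r_2$. Write $\gamma_1=\gamma_n(r_1)$ and $\gamma_2=\gamma_n(r_2)$, so that $\gamma_1=o(\gamma_2)$. Let $\kappa$ satisfy (6) with $r=r_2$.

Consider all bandwidths $h_j=2^j\gamma_1$ that lie in $[\gamma_1,\gamma_2]$, and put
$$\hat v_j=\frac1{h_j^{-1}+|\hat T(h_j)|^2},\qquad 
\hat G=-\frac12\,\frac{\sum_jh_j^{-1/8}\hat v_j^{5/4}\hat T(h_j)}{\sum_jh_j^{-1/8}\hat v_j^{1/4}}. \tag{9}$$
A bandwidth receives little weight when its jump statistic is large. The correction $\hat G$ contains no estimate of a variance or of a density derivative.

**Theorem 4.1.** *Let $k\ge3$ and $1<r_1<r_2$. For large $n$, the following hold for all $r\in[r_1,r_2]$.*

*(i) Let $P\in\mathcal Q(r)$, let $w$ take values in $[M^{-1},M]$, and let $\check\theta$ be any estimator. Define $R_n$ by*
$$\sqrt n(\check\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi_w(z_i)+R_n. \tag{10}$$
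*Then*
$$nE|\check\theta+n^{-1/2}\hat G-\theta_0|^2\le nE|\check\theta-\theta_0|^2-c\,\gamma_n(r)+2E|R_n|^2 .$$

*(ii) Suppose that $d/s<4r_1-1/r_1$, and compute $\bar\theta$ with the indices $(r_1,s)$. Then*
$$\sup_{P\in\mathcal P(r,s)}\Delta_n(\bar\theta+n^{-1/2}\hat G,P)\le-c\,\gamma_n(r).$$

By Corollary 3.1, the order in (ii) could not be improved even if $r$ were known. As usual for Stein estimators, the gain is in the sum of the $k$ mean squared errors. The coefficients themselves are not shrunk toward any value.

## 5 Bandwidth choice: one or two coefficients

Applied work often reports a single coefficient. The next theorem shows that the condition $k\ge3$ cannot be dropped. It bounds the gain $A$ on the smoother class in terms of the harm $\nu$ tolerated on the rougher class.

**Theorem 5.1.** *Let $k\in\{1,2\}$, $1<r_1<r_2$, and $s>0$. Let $n$ be large and $\gamma_1\le\nu\le\gamma_2/16$. Suppose that an estimator satisfies*
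$$\sup_{\mathcal P(r_1,s)}\Delta_n(\hat\theta,P)\le\nu,\qquad \sup_{\mathcal P(r_2,s)}\Delta_n(\hat\theta,P)\le-A.$$
*Then $A\le C\gamma_2\,\rho\,\{\log(1/\rho)\}^{2k}$, where*
$$\rho=(\nu/\gamma_2)^{1/2}\ \text{ if }k=1,\qquad \rho=1/\log(\gamma_2/\nu)\ \text{ if }k=2.$$

Take $\nu$ to be a small multiple of $\gamma_2$. It follows that an estimator with a gain of order $\gamma_2$ throughout $\mathcal P(r_2,s)$ exceeds the efficiency bound by at least the order $\gamma_2$ somewhere in $\mathcal P(r_1,s)$. No plug-in or cross-validation rule avoids this.

**Theorem 5.2.** *Let $1<r_1<r_2$ and $d/s<4r_1-1/r_1$. Let $A_n$ be the supremum of those $A$ for which some estimator has excess risk at most $0$ on $\mathcal P(r_1,s)$ and at most $-A$ on $\mathcal P(r_2,s)$. For large $n$,*
$$\begin{aligned}
c\sqrt{\gamma_1\gamma_2}&\le A_n\le C\sqrt{\gamma_1\gamma_2}\,(\log n)^2&&\text{if }k=1,\\
c\,\gamma_2/\log n&\le A_n\le C\gamma_2(\log\log n)^4/\log n&&\text{if }k=2,\\
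c\,\gamma_2&\le A_n\le C\gamma_2&&\text{if }k\ge3.
\end{aligned}$$

For example, let $r_1=2$ and $r_2=4$. Knowing that the density has four derivatives permits a gain of order $n^{-1/9}$. If one coefficient is of interest and no harm is allowed under two derivatives, the gain falls to $n^{-7/45}$, up to logarithms.

## 6 Extensions

### 6.1 Improving the conventional estimator

Theorem 4.1 (i) does not use Assumption 2. It therefore covers discrete regressors and heteroskedasticity with no smoothness in $x$. Let $\hat\beta_{KB}$ be the Koenker–Bassett estimator over $\{|\beta|\le2M\}$, computed from the full sample.

**Corollary 6.1.** *Let $k\ge3$ and $1<r_1<r_2$. For large $n$, all $r\in[r_1,r_2]$, and all $P\in\mathcal Q(r)$,*
$$nE|\Lambda\hat\beta_{KB}+n^{-1/2}\hat G-\theta_0|^2\le nE|\Lambda\hat\beta_{KB}-\theta_0|^2-c\,n^{-1/(2r+1)}.$$

The corrected estimator requires five quantile regressions and the closed form (9).

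### 6.2 Lipschitz error densities

The first-order theory of Otsu (2003) assumes a Lipschitz error density, which is the case $r=1$. One might expect a gain of order $n^{-1/3}$ there. It does not exist, so the condition $r>1$ is needed.

**Theorem 6.1.** *For every $s>0$, $\Delta_n^*(1,s)\ge-C/n$ for large $n$.*

## 7 Conclusion

Under Assumptions 1 and 2 with $r>1$, second-order efficiency in quantile regression is governed by a gain from the smoothness of the error density and a loss from learning the weights. The gain dominates when $d/s<4r-1/r$, and the loss dominates when the inequality is reversed. The full order of the gain can be obtained without knowing $r$ if and only if at least three coefficients enter the loss.

Our results concern orders in fixed dimension. We have not found the exact constants, the sign at the threshold, or the exact logarithmic factors in Theorem 5.2. Whether SCEL itself attains the bound of Theorem 3.1 also remains open.

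## A Mathematical proofs

### Notation

In the lower bounds, $u$ is uniform on $[0,1]^d$. Fix a smooth, compactly supported density $f_0$ that has $\tau$-quantile zero and equals a constant $f_*>0$ near zero. Fix a smooth even function $B$, supported in $[-1,1]$, with $B=1$ on $[-1/2,1/2]$ and $\int_0^1B=0$. Put
$$B_h(y)=B(y/h),\qquad \Psi_h=f_0\,\psi\,(1-B_h).$$
For small $h$, the function $\Psi_h$ is smooth, vanishes on $[-h/2,h/2]$, and has $j$th derivative $O(h^{-j})$. Moreover,
$$\int_{-\infty}^0\Psi_h=-\sigma^2,\qquad\int_0^\infty\Psi_h=\sigma^2,\qquad\int\Psi_h^2/f_0=\sigma^2+O(h). \tag{11}$$

We use the van Trees inequality (van Trees (1968); see Gill and Levit (1995)). Suppose that a model with absolutely continuous likelihood and centered score has information matrix $\mathcal I(\beta)$. Give $\beta$ the prior density proportional to $\prod_j\cos^2(\pi\beta_j/2t)$ on $[-t,t]^q$. Then every estimator satisfies
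$$E[(\hat\beta-\beta)(\hat\beta-\beta)']\succeq\{E\mathcal I(\beta)+\pi^2t^{-2}I_q\}^{-1}, \tag{12}$$
where the expectations include the prior. For an estimator of $\Lambda\beta$, we apply this to $\hat\beta=\Lambda'\hat\theta$.

In the upper bounds, $T(h)$ denotes (7) with $\epsilon_i$ in place of $\tilde\epsilon_i$. For an $\mathbb R^k$-valued function $G$ of several vectors $t_j\in\mathbb R^k$, write $\operatorname{div}G=\sum_j\operatorname{tr}\nabla_jG$.

### Proof of Theorem 3.1

Write $h=\gamma_n(r)$, $\ell=\ell_n(r,s)$, $a=a_n$, and $b=b_n$. Then $h\le a$ and $n\ell ab^d\asymp1$.

*Step 1: a submodel.* Let $\chi\ne0$ be smooth, supported in $(0,1)^d$, and orthogonal to all polynomials of degree at most two. Partition $[0,1]^d$ into cubes $Q_j$ of side $b$, and let $\chi_j$ be $\chi$ translated and dilated to $Q_j$. For signs $\omega_j=\pm1$ and a small constant $c_1$, put $\zeta_\omega=c_1\ell^{1/2}\sum_j\omega_j\chi_j$. For $\beta\in[-h^r,h^r]^q$, let $y$ have conditional density
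$$p_{\beta,\omega}(y|x)=f_0(y)+\zeta_\omega(u)B_a(y)+\sigma^{-2}\{f_*+\zeta_\omega(u)\}\,x'\beta\,\Psi_h(y). \tag{13}$$

This function integrates to one and lies between $f_0/2$ and $2f_0$ for large $n$. By (11), its distribution function at $|t|\le h/2$ is
$$\tau+(f_*+\zeta_\omega)(t-x'\beta).$$
Since $r>1$, we have $|x'\beta|\le h/2$ for large $n$. Hence (2) holds with $\beta_0=\beta$ and $w_0=f_*+\zeta_\omega$.

The error density is $p_{\beta,\omega}(e+x'\beta|x)$. Its Hölder norm in $e$ is bounded, since the two perturbations have amplitudes $O(a^r)$ and $O(h^r)$ at scales $a$ and $h$. Its Hölder norm in $u$ is also bounded. Indeed, $\|\zeta_\omega\|_s\le C$, and each derivative through the argument $e+x'\beta$ contributes a factor $O(|\beta|/h)=o(1)$. Thus (13) belongs to $\mathcal P(r,s)$.

By the orthogonality of $\chi$, the matrix $E[(f_*+\zeta_\omega)^2xx']$ does not depend on $\omega$. All these laws therefore have the same efficiency bound $\bar V$, whose eigenvalues are bounded above and away from zero.

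*Step 2: information when the signs are known.* The score for $\beta$ is
$$\dot l_\omega=\sigma^{-2}(f_*+\zeta_\omega)\,x\,\Psi_h/p_{\beta,\omega}.$$
We have $f_0/p_{\beta,\omega}=1-\zeta_\omega B_a/f_*+O(\ell B_a^2+|\beta|)$ and $\int f_0\psi^2B_a=0$. Hence $\int\Psi_h^2/p_{\beta,\omega}=\sigma^2+O(h+\ell a)$, and
$$E[\dot l_\omega\dot l_\omega']=\bar V^{-1}+O(h+\ell a). \tag{14}$$

*Step 3: information lost with the signs.* Let the $\omega_j$ be independent fair signs, and consider the mixture over $\omega$ of the laws of the whole sample. Its score is the posterior mean of $\sum_i\dot l_\omega(z_i)$. Its information is therefore
$$\mathcal I(\beta)=nE[\dot l_\omega\dot l_\omega']-E\operatorname{Var}\Big(\sum_i\dot l_\omega(z_i)\,\Big|\,z_1,\dots,z_n\Big). \tag{15}$$
The likelihood factors over the cubes. Hence the signs are independent under the posterior, and the last term is a sum over $j$.

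Fix a unit vector $\iota$, an index $j$, and all signs except $\omega_j$. Let $p_\pm$, $\dot l_\pm$, and $L_\pm$ be the conditional density, score, and sample density for $\omega_j=\pm1$. Put $\xi=\iota'(\dot l_+-\dot l_-)$ and $X=\sum_i\xi(z_i)$. In direction $\iota$, the contribution of cube $j$ is
$$\frac12\int\frac{L_+L_-}{L_++L_-}X^2\ \ge\ \frac14\int\min(L_+,L_-)X^2\ \ge\ \frac14\Big\{E_+X^2-(\mathrm{TV}\cdot E_+X^4)^{1/2}\Big\}, \tag{16}$$
where $\mathrm{TV}=\int(L_+-L_-)_+$. The last step is the Cauchy–Schwarz inequality.

A direct calculation from (13) gives
$$\xi=2\sigma^{-2}c_1\ell^{1/2}\chi_j(u)\,\iota'x\,\frac{\Psi_hf_0(1-B_a)}{p_+p_-}.$$
The last fraction is bounded, and its absolute value is bounded away from zero for $|y|>a$ in the support of $f_0$. Equivalence of norms on affine functions gives
$$\int\chi_j^2(\iota'x)^2du\ge cb^d\sup_{Q_j}(\iota'x)^2.$$
Hence $E_+\xi^2\ge cb^d\sup\xi^2$, with $c$ independent of $c_1$.

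Also, $E_+X^2\ge\max\{nE_+\xi^2,(nE_+\xi)^2\}$ and $nb^d\ge1$. It follows that
$$E_+X^4\le C\{(nE_+\xi)^4+(nE_+\xi^2)^2+nE_+\xi^4\}\le C(E_+X^2)^2,$$
again with $C$ independent of $c_1$. By subadditivity of the squared Hellinger distance,
$$\mathrm{TV}^2\le n\iint\frac{(p_+-p_-)^2}{p_+}\,dy\,du\le Cc_1^2n\ell b^d(a+|\beta|^2)\le Cc_1^2 .$$

Fix $c_1$ so small that (16) is at least $nE_+\xi^2/8$. Averaging over the other signs and summing over the cubes shows that the last term of (15) is at least $cn\ell I_q$. Since $a\to0$, (14) now yields
$$\mathcal I(\beta)\preceq n\{\bar V^{-1}+(Ch-c\ell)I_q\}.$$

*Step 4: the risk bound.* Apply (12) with $t=h^r$, noting that $t^{-2}=nh$. We obtain
$$nE[(\hat\beta-\beta)(\hat\beta-\beta)']\succeq\{\bar V^{-1}+(Ch-c\ell)I_q\}^{-1}\succeq\bar V+(c\ell-Ch)\bar V^2 .$$
Multiply by $\Lambda$ and $\Lambda'$ and take the trace. The maximal excess risk is at least its average over $(\beta,\omega)$, which proves the theorem. ∎

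### Proof of Theorem 3.2

Let $m(t)=t/(1+|t|^2)^{1/2}$. Then $|m|\le1$, the first two derivatives of $m$ are bounded, and $\operatorname{div}m(t)\ge(1+|t|^2)^{-3/2}$. The correction in (8) is $n^{-1/2}G_1(\hat T(h))$, where
$$G_1(t)=-c_0\sqrt h\,m(\sqrt h\,t).$$
By Lemma B.4 (ii), $hE|T(h)|^2\le C$. Jensen's inequality gives a constant $c_2>0$, independent of $c_0$, such that
$$E\operatorname{div}G_1(T(h))\le-c_0c_2h,\qquad |G_1|^2\le c_0^2h. \tag{17}$$

Apply Lemma B.5 with $r_1=r_2=r$ and $\Gamma=h$, and then Lemma B.3. This gives
$$\Delta_n(\hat\theta,P)\le C(\ell_n+n^{-1/3})-2c_0c_2h+2c_0^2h+o(h).$$
Since $r>1$, we have $n^{-1/3}=o(h)$. The result follows for $c_0\le c_2/8$. ∎

### Proof of Theorem 4.1

Put $v_j=(h_j^{-1}+|t_j|^2)^{-1}$, and define
$$F=\sum_jh_j^{-1/8}v_j^{1/4},\qquad \pi_j=\frac{h_j^{-1/8}v_j^{1/4}}F,\qquad G=\sum_j\nabla_j\log F,\qquad\Gamma=\sum_j\pi_jv_j .$$
Then $\hat G$ in (9) is $G$ evaluated at the $\hat T(h_j)$.

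We first check the conditions of Lemma B.5. For $i\le3$, the derivatives of $v_j^{1/4}$ of order $i$ are bounded by $Cv_j^{1/4+i/2}$. Since $v_j\le1$, Jensen's inequality gives $|G|\le C$ and the derivative bound in (24). The function $v_j^{-1/2}$ is 1-Lipschitz and at least one. Hence $v_j$ changes by at most a factor of four when $t_j$ moves by at most one, which gives the last condition in (24).

For $k\ge3$, the Laplacian of $v_j^{1/4}$ in $t_j$ is
$$-\tfrac k2v_j^{5/4}+\tfrac54|t_j|^2v_j^{9/4}\le-\tfrac14v_j^{5/4}.$$
The quantity $\operatorname{div}G+|G|^2$ is the sum of the Laplacians of the terms of $F$, divided by $F$. Thus
$$\operatorname{div}G+|G|^2\le-\Gamma/4.$$
By Lemma B.5, the correction changes $n$ times the MSE by at most $-E\Gamma/4+2E|R_n|^2+C/n$ for large $n$.

It remains to show that $E\Gamma\ge c\gamma_n(r)$. Let $h_*$ be the bandwidth of the grid in $(\gamma_n(r)/2,\gamma_n(r)]$, and let $v_*$ be the corresponding $v_j$. By Lemma B.4 (ii) and Markov's inequality, there is $c_3\in(0,1)$ such that $v_*\ge c_3h_*$ with probability at least $1/2$. On this event, using $v_j\le h_j$,
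$$\sum_{j:\,v_j<c_3h_*}h_j^{-1/8}v_j^{1/4}\le\sum_{h_j\le h_*}h_j^{1/8}+h_*^{1/4}\sum_{h_j>h_*}h_j^{-1/8}\le Ch_*^{1/8}\le Ch_*^{-1/8}v_*^{1/4}.$$
Hence the indices with $v_j\ge c_3h_*$ carry total $\pi$-weight at least $1/(1+C)$, and $\Gamma\ge ch_*$. This proves (i).

For (ii), note that $\mathcal P(r,s)\subset\mathcal P(r_1,s)$ and $\ell_n(r_1,s)=o(\gamma_1)$. By Lemma B.3, both $\Delta_n(\bar\theta,P)$ and $E|R_n|^2$ are $o(\gamma_1)$, uniformly in $P$. Since $\gamma_1\le\gamma_n(r)$, part (i) gives the result. ∎

### Proof of Theorem 5.1

We embed the smooth laws as the diagonal of a two-parameter family of rough laws. The information inequality bounds the gain on average over this family, as in the admissibility proof of Stein (1956). Analyticity then transfers the bound to the diagonal.

*Step 1: the family.* Put
$$V_0=\sigma^2f_*^{-2}E[xx']^{-1},\qquad\Sigma=\Lambda V_0\Lambda',\qquad U=V_0\Lambda'\Sigma^{-1}.$$
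Then $\Lambda U=I_k$ and $U'V_0^{-1}U=\Sigma^{-1}$. Let $a_1=(n\nu)^{-1/2}$ and $a_2=(n\gamma_2)^{-1/2}$. These radii satisfy $4a_2\le a_1\le\gamma_1^{r_1}$ and $a_2=\gamma_2^{r_2}$. For $\theta,\lambda\in\mathbb R^k$ of norm at most $a_1$, define
$$p_{\theta,\lambda}(y|x)=f_0(y)+\sigma^{-2}f_*\,x'U\big[\theta\,\Psi_{\gamma_1}(y)+\lambda\{\Psi_{\gamma_2}(y)-\Psi_{\gamma_1}(y)\}\big].$$

As in Step 1 of the proof of Theorem 3.1, this law belongs to $\mathcal P(r_1,s)$. It has $\beta_0=U\theta$, $\theta_0=\theta$, and efficiency bound $V_0$. If $\lambda=\theta$ and $|\theta|\le a_2$, the terms in $\Psi_{\gamma_1}$ cancel and the law belongs to $\mathcal P(r_2,s)$. The score $\dot l$ for $\theta$, with $\lambda$ fixed, is bounded. By (11), its covariance matrix is $\mathcal J=\Sigma^{-1}+O(\gamma_1)$.

*Step 2: the information inequality.* Let $\mu(\theta,\lambda)=E_{\theta,\lambda}\hat\theta-\theta$, and let $D=\partial\mu/\partial\theta'$. The bias $\mu$ is a polynomial in $(\theta,\lambda)$, because the sample density is. Projecting the estimation error on the constants and the score gives
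$$\hat\theta-\theta=\mu+(I_k+D)\mathcal J^{-1}\frac1n\sum_i\dot l(z_i)+e^\circ, \tag{18}$$
where the three terms are orthogonal. Hence
$$nE|\hat\theta-\theta|^2=n|\mu|^2+\operatorname{tr}\{(I_k+D)\mathcal J^{-1}(I_k+D)'\}+nE|e^\circ|^2 .$$
The left side is at most $\operatorname{tr}\Sigma+\nu$, so $D$ is bounded. The trace on the right is then at least $\operatorname{tr}\Sigma+2\operatorname{tr}(D\Sigma)-C_0\gamma_1$ for a constant $C_0$.

Define the polynomial $\Phi(\theta,\lambda)=\nu+C_0\gamma_1-2\operatorname{tr}(D\Sigma)$. The two hypotheses on $\hat\theta$ give
$$\Phi\ge n|\mu|^2+nE|e^\circ|^2\ \text{ for }|\theta|,|\lambda|\le a_1,\qquad \Phi(\theta,\theta)\ge A\ \text{ for }|\theta|\le a_2. \tag{19}$$

*Step 3: $\Phi$ is small on average.* Let $\chi(\theta)$ equal one for $|\theta|\le a_2$ and zero for $|\theta|\ge a_1$. In between, let it be linear in $|\theta|$ if $k=1$, and linear in $\log|\theta|$ if $k=2$. For fixed $\lambda$, integration by parts and (19) give
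$$\begin{aligned}\int\Phi\chi^2&=(\nu+C_0\gamma_1)\int\chi^2+4\int\chi\,\nabla\chi'\Sigma\mu\\
&\le C\nu\int\chi^2+\frac12\int\Phi\chi^2+\frac Cn\int|\nabla\chi|^2 .\end{aligned}$$
If $k=1$, then $\int\chi^2\le2a_1$ and $\int|\nabla\chi|^2\le C/a_1$. If $k=2$, then $\int\chi^2\le Ca_1^2\rho^2$ and $\int|\nabla\chi|^2\le C\rho$. In both cases,
$$a_2^{-k}\int_{|\theta|\le a_2}\Phi(\theta,\lambda)\,d\theta\le C\gamma_2\rho\qquad\text{for }|\lambda|\le a_1. \tag{20}$$

*Step 4: the bias for complex $\lambda$.* Fix $|\theta|\le a_2$, and write $p_{\theta,\lambda}/p_{\theta,0}=1+\lambda'\xi(z)$. The vector $\xi$ is bounded, has mean zero under $p_{\theta,0}$, and vanishes for $|y|>\gamma_2$. For $\lambda\in\mathbb C^k$ with $|\lambda|\le5a_2$, put $L=\prod_i\{1+\lambda'\xi(z_i)\}$. Then
$$E_{\theta,0}L=1,\qquad E_{\theta,0}|L|^2\le(1+C|\lambda|^2\gamma_2)^n\le C,$$
and
$$|E_{\theta,0}[\dot l(z_1)L]|=|E_{\theta,0}[\dot l\xi']\lambda|\le C\gamma_2a_2 .$$
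We have $\mu(\theta,\lambda)=E_{\theta,0}[(\hat\theta-\theta)L]$. Inserting (18) at $(\theta,0)$ and using (19) yields
$$|\mu(\theta,\lambda)|\le\bar\mu(\theta):=C\gamma_2a_2+C\{\Phi(\theta,0)/n\}^{1/2}. \tag{21}$$
By (20), the average of $\bar\mu$ over $|\theta|\le a_2$ is at most $C\gamma_2a_2$. By Cauchy's estimate, $|\partial\mu/\partial\lambda'|\le C\bar\mu(\theta)/a_2$ for $|\lambda|\le4a_2$.

*Step 5: transfer to the diagonal.* Fix a smooth probability density $\pi$ supported in the open unit ball of $\mathbb R^k$. Define the polynomial
$$F(t)=\int\pi(v)\,\Phi(a_2v,a_2(v+t))\,dv .$$
By (19), $F(0)\ge A$ and $F\ge0$ on $[-1,1]^k$. Substituting $\lambda=a_2(v+t)$ and using (20) gives
$$\int_{[-1,1]^k}F(t)\,dt\le C\gamma_2\rho. \tag{22}$$

At the point $(a_2v,a_2(v+t))$, the chain rule gives
$$D=\frac1{a_2}\frac{\partial}{\partial v'}\big[\mu(a_2v,a_2(v+t))\big]-\frac{\partial\mu}{\partial\lambda'} .$$
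Integrate the first term by parts against $\pi$, and apply Step 4 to both terms. This shows that $|F(t)|\le C\gamma_2$ for all complex $t$ with $\max_j|t_j|\le2$.

Let $F_N$ be the Taylor polynomial of $F$ at zero, truncated at degree $N$ in each variable. Cauchy's estimates give $|F-F_N|\le C\gamma_22^{-N}$ on $[-1,1]^k$. The Legendre polynomials $P_j$ are bounded by one on $[-1,1]$, so the reproducing kernel $\sum_{j\le N}(j+\frac12)P_j(0)P_j(\cdot)$ is bounded there by $(N+1)^2$. With (22), this gives
$$A\le F_N(0)\le(N+1)^{2k}\int_{[-1,1]^k}|F_N|\le C(N+1)^{2k}\gamma_2(\rho+2^{-N}).$$
Take $N=\lceil\log_2(1/\rho)\rceil$. ∎

### Proof of Theorem 5.2

The upper bounds for $k\le2$ follow from Theorem 5.1 with $\nu=\gamma_1$. The case $k\ge3$ follows from Theorems 3.1 and 4.1 (ii).

For the remaining lower bounds, compute $\bar\theta$ with the indices $(r_1,s)$. Consider the estimator
$$\bar\theta+n^{-1/2}\{G_1(\hat T(\gamma_1))+G_2(\hat T(\gamma_2))\},$$
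where $G_1$ is as in (17), with $h=\gamma_1$ and $c_0\le c_2/8$. Below we choose $G_2$ and $\Gamma_2$ so that Lemma B.5 applies with $\Gamma=\gamma_1+\Gamma_2$. Lemmas B.3 and B.5 and (17) then bound the excess risk, uniformly on $\mathcal P(r_1,s)$, by
$$-\tfrac32c_0c_2\gamma_1+o(\gamma_1)+E\big[(2\operatorname{div}G_2+4|G_2|^2+n^{-\eta}\Gamma_2)(T(\gamma_2))\big]. \tag{23}$$

For $k=1$, take
$$G_2(t)=-c_0\sqrt{\gamma_1}\,m(\sqrt{\gamma_2}\,t),\qquad\Gamma_2(t)=\sqrt{\gamma_1\gamma_2}\,(1+\gamma_2t^2)^{-3/2}.$$
Conditions (24) hold, $\operatorname{div}G_2=-c_0\Gamma_2$, and $4G_2^2\le c_0c_2\gamma_1/2$. Thus (23) is at most $-c_0E\Gamma_2\le0$ for large $n$. On $\mathcal P(r_2,s)$, Lemma B.4 (ii) and Jensen's inequality give $E\Gamma_2\ge c\sqrt{\gamma_1\gamma_2}$.

For $k=2$, put $v=(\gamma_2^{-1}+|t|^2)^{-1}$ and $F=\log(n^3v)$. For $|t|\le n$, we have $\log(n/2)\le F\le3\log n$. Take $G_2=\frac14\nabla\log F$ and $\Gamma_2=v$. For $1\le i\le3$, the derivatives of $F$ of order $i$ are bounded by $Cv^{i/2}$, so (24) holds.

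The gradient of $F$ is $-2vt$ and its Laplacian is $-4v^2/\gamma_2$. Hence
$$2\operatorname{div}G_2+4|G_2|^2=-\frac{2v^2}{\gamma_2F}-\frac{|t|^2v^2}{F^2}\le-\frac{v^2}{\gamma_2F}-\frac v{F^2}.$$
The last term absorbs $n^{-\eta}\Gamma_2$ for large $n$. Thus (23) is at most $-E[v^2]/(3\gamma_2\log n)\le0$. On $\mathcal P(r_2,s)$, Lemma B.4 (ii) and Jensen's inequality give $E[v^2]\ge c\gamma_2^2$. ∎

### Proof of Corollary 6.1

By Lemma B.1, (10) holds for $\Lambda\hat\beta_{KB}$ with $w=1$ and $E|R_n|^2\le Cn^{-1/2}(\log n)^2=o(\gamma_1)$. Apply Theorem 4.1 (i). ∎

### Proof of Theorem 6.1

Let $\epsilon$ be independent of $x$, with the asymmetric Laplace density $\sigma^2\exp\{-e\psi(e)\}$. For $\beta\in[-1,1]^q$, these laws belong to $\mathcal P(1,s)$. The score for $\beta$ is $x\psi(\epsilon)$, so the information per observation is $\sigma^2E[xx']=V(P)^{-1}$. The result follows from (12) with $t=1$. ∎

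## B Auxiliary lemmas

All bounds below are uniform over the stated classes, for large $n$. Write $\delta_l=\tilde\beta_l-\beta_0$.

**Lemma B.1.** *On $\mathcal Q(r)$ with $r>1$, we have $P(\sqrt n|\hat\beta_{KB}-\beta_0|>t)\le Ce^{-ct^2}$. The same bound holds for each $\tilde\beta_l$. Moreover, $\Lambda\hat\beta_{KB}$ satisfies (10) with $w=1$ and $E|R_n|^2\le Cn^{-1/2}(\log n)^2$.*

*Proof.* Let $M_n(\delta)=n^{-1}\sum_ix_i\psi(\epsilon_i-x_i'\delta)$ and $\bar M(\delta)=EM_n(\delta)$. By Assumption 1, for $|\delta|\le3M$,
$$\delta'\bar M(\delta)\le-c|\delta|^2,\qquad \bar M(\delta)=-E[w_0xx']\delta+O(|\delta|^2).$$

Put $\hat\delta=\hat\beta_{KB}-\beta_0$. Almost surely, at most $q$ residuals vanish. The derivative of the objective at $\hat\beta_{KB}$ in the direction of $\beta_0$ is nonnegative, so $\hat\delta'M_n(\hat\delta)\ge-C|\hat\delta|/n$. Hence
$$c|\hat\delta|\le\sup_\delta|M_n(\delta)-\bar M(\delta)|+C/n.$$
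The summands form a bounded VC class, so the supremum has expectation at most $Cn^{-1/2}$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). The bounded differences inequality gives the tail bound.

If $|\hat\delta|\le n^{-1/2}\log n$, the minimizer is interior and $|M_n(\hat\delta)|\le C/n$. On this ball, the summands of $M_n(\delta)-M_n(0)$ have variance at most $Cn^{-1/2}\log n$. A grid of mesh $1/n$ gives $O(n^q)$ brackets of $L^1$ size $C/n$ for each of their coordinates. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-3}$,
$$\sup_{|\delta|\le n^{-1/2}\log n}\sqrt n\,|M_n(\delta)-M_n(0)-\bar M(\delta)|\le Cn^{-1/4}\log n .$$
Thus $|R_n|\le Cn^{-1/4}\log n$ outside an event of probability $2n^{-3}$. Since $|R_n|\le C\sqrt n$ always, the result follows. ∎

**Lemma B.2.** *On $\mathcal P(r,s)$ with $r>1$, we have $E\|\hat w_l-w_0\|^2_{L^2(P)}\le C\ell_n(r,s)$.*

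*Proof.* Condition on $\delta_l$. Given $x$, the response in step (b) has mean $w_0(x)+O(|\delta_l|+a_n^r)$ and variance at most $C/a_n$. The piecewise Taylor polynomial $w^\dagger$ of $w_0$ has uniform error $O(b_n^s)$. The regression space has dimension $O(b_n^{-d})$. Hence, given the regressors, the expected squared empirical distance between the untruncated fit and $w^\dagger$ is at most
$$C\{|\delta_l|^2+a_n^{2r}+b_n^{2s}+(na_nb_n^d)^{-1}\}\le C(|\delta_l|^2+\ell_n).$$

On each cube, an $L^2(P)$-orthonormal basis of the polynomials is bounded by $Cb_n^{-d/2}$. By Bernstein's inequality, all the empirical Gram matrices exceed half the identity, except with probability $Cb_n^{-d}\exp(-cnb_n^d)$. This probability is $O(1/n)$, because $nb_n^d$ grows as a power of $n$.

Outside the exceptional event, the squared $L^2(P)$ norm on the regression space is at most twice the squared empirical norm. Truncation does not increase the distance to $w_0$, and it bounds the error on the exceptional event. Finally, $E|\delta_l|^2\le C/n$ by Lemma B.1. ∎

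**Lemma B.3.** *On $\mathcal P(r,s)$ with $r>1$, the estimator $\bar\theta$ satisfies (10) with $w=w_0$, and*
$$E|R_n|^2\le C(\ell_n+n^{-1/2}),\qquad|\Delta_n(\bar\theta,P)|\le C(\ell_n+n^{-1/3}).$$

*Proof.* Let $E_l$ denote expectation conditional on the data outside fold $l$. Put $J_0=E[w_0^2xx']$ and $J_l=E_l[\hat w_lw_0xx']\succeq M^{-3}I_q$.

Given $\tilde\beta_l$ and $\hat w_l$, the average in step (c) has mean $J_l+O(n^{-1/3}+|\delta_l|)$ and centered $L^4$ norm $O(n^{-1/3})$. Raising the eigenvalues is a Frobenius projection onto a convex set that contains $J_l$. Therefore $\hat J_l^{-1}-J_l^{-1}$ has $L^4$ norm $O(n^{-1/3})$.

Next,
$$E_l[\hat w_lx\psi(\epsilon-x'\delta_l)]=-J_l\delta_l+O(|\delta_l|^2).$$
The corresponding fold average thus has $L^4$ norm $O(n^{-1/2})$. Replacing $\hat J_l$ by $J_l$ in (5), we obtain
$$R_n=\sum_l(Q_l+N_l)+R_n^\circ,\qquad E|R_n^\circ|^2\le Cn^{-2/3},$$
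where
$$\begin{aligned}
Q_l&=n^{-1/2}\sum_{i\in\text{fold }l}\Lambda\{J_l^{-1}\hat w_l(x_i)-J_0^{-1}w_0(x_i)\}x_i\psi(\epsilon_i),\\
N_l&=n^{-1/2}\sum_{i\in\text{fold }l}(1-E_l)\big[\Lambda J_l^{-1}\hat w_l(x_i)x_i\{\psi(\tilde\epsilon_i)-\psi(\epsilon_i)\}\big].
\end{aligned}$$
Lemma B.2 gives $E|Q_l|^2\le C\ell_n$. The difference $\psi(\tilde\epsilon_i)-\psi(\epsilon_i)$ is nonzero with conditional probability at most $C|\delta_l|$, so $E|N_l|^2\le Cn^{-1/2}$. This proves the first bound.

Let $S=n^{-1/2}\sum_i\varphi_{w_0}(z_i)$, so that $\Delta_n(\bar\theta,P)=2E[S'R_n]+E|R_n|^2$. Since $E_lQ_l=E_lN_l=0$, only the terms of $S$ in fold $l$ are correlated with $Q_l$ or $N_l$. For $Q_l$, the covariance vanishes because
$$E_l[(J_l^{-1}\hat w_l-J_0^{-1}w_0)w_0xx']=I_q-I_q=0.$$
For $N_l$, it is $O(E|\delta_l|)=O(n^{-1/2})$, since $\varphi_{w_0}$ is bounded. Finally, $|E[S'R_n^\circ]|\le Cn^{-1/3}$. ∎

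**Lemma B.4.** *Let $1<r_1\le r\le r_2$, $P\in\mathcal Q(r)$, and $h\in[\gamma_n(r_1),\gamma_n(r_2)]$. Let $\kappa$ satisfy (6) for $r_2$, and put $g_h(z)=\Lambda x\,\kappa(\epsilon/h)/h$. Then:*

*(i) $E|g_h|^2\le C/h$, and $E[g_h\varphi_w']=I_k+O(h)$ for every $w$ with values in $[M^{-1},M]$;*

*(ii) $E|T(h)|^2\le C/h$ if $h\le\gamma_n(r)$;*

*(iii) there is $\eta_0>0$ such that $P(|\hat T(h)-T(h)|>n^{-\eta_0})\le n^{-3}$.*

*Proof.* (i) The first bound holds because $f$ is bounded. By (6), $\int\kappa\psi=1$. Hence
$$E[h^{-1}\kappa(\epsilon/h)\psi(\epsilon)\mid x]=w_0(x)+O(h).$$
Substitution in (4) gives $E[g_h\varphi_w']=\Lambda\Lambda'+O(h)$.

(ii) A Taylor expansion of $f(\cdot|x)$ and (6) give $|Eg_h|\le Ch^r$. Thus $E|T(h)|^2\le C(h^{-1}+nh^{2r})$.

(iii) Consider fold $l$ and condition on $\delta_l$. By Lemma B.1, we may assume that $|\delta_l|\le n^{-1/2}\log n$, at a cost in probability of $o(n^{-4})$.

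Let $r_0=\min(r_1,2)$. Since $\int\kappa=0$, the function $t\mapsto\int\kappa(e)f(t+he|x)\,de$ has derivative $O(h^{r_0-1})$. The contribution of the fold to $\hat T(h)-T(h)$ therefore has mean $O(h^{r_0-1}\log n)$.

Its summands are bounded by $C(\log n)/(nh^2)$ and vanish unless $|\epsilon_i|\le2h$. Its variance is thus at most $C(\log n)^2/(nh^3)$. Because $r_1>1$, these three quantities are all bounded by a negative power of $n$. Bernstein's inequality completes the proof. ∎

**Lemma B.5.** *Let $1<r_1\le r_2$ and $P\in\mathcal Q(r_1)$, and let $\kappa$ satisfy (6) for $r_2$. Take at most $C\log n$ bandwidths $h_j\in[\gamma_n(r_1),\gamma_n(r_2)]$, and put $T=(T(h_j))_j$ and $\hat T=(\hat T(h_j))_j$. On $\{\max_j|t_j|\le n\}$, let $G$ be twice continuously differentiable and let $\Gamma$ be positive. Suppose that*
$$|G|\le C,\qquad\sum_j|\nabla_jG|+\sum_{j,j'}|\nabla_j\nabla_{j'}G|\le C\Gamma,\qquad\Gamma(\tilde t)\le C\Gamma(t)\ \text{ if }\max_j|\tilde t_j-t_j|\le1. \tag{24}$$
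*Then there is $\eta>0$ such that every estimator $\check\theta$, written as in (10), satisfies*
$$\begin{aligned}nE|\check\theta+n^{-1/2}G(\hat T)-\theta_0|^2\le{}& nE|\check\theta-\theta_0|^2+2E|R_n|^2+C/n\\&+E\big[(2\operatorname{div}G+2|G|^2+n^{-\eta}\Gamma)(T)\big].\end{aligned}$$

*Proof.* All the statistics below are bounded by $Cn^{5/6}$, so they lie in the domain of $G$. Put $S=n^{-1/2}\sum_i\varphi_w(z_i)$. Expanding the square shows that the correction raises $n$ times the MSE by at most
$$2E[S'G(\hat T)]+2E|G(\hat T)|^2+2E|R_n|^2 .$$

By Lemma B.4 (iii) and Hoeffding's inequality, with probability at least $1-n^{-2}$,
$$\max_j|\hat T(h_j)-T(h_j)|\le n^{-\eta_0}\qquad\text{and}\qquad|S|\le\log n.$$
On this event, (24) gives $|G(\hat T)-G(T)|\le Cn^{-\eta_0}\Gamma(T)$. Off it, $|S|\le C\sqrt n$ and $G$ is bounded. Replacing $\hat T$ by $T$ therefore costs at most $Cn^{-\eta_0}(\log n)E\Gamma(T)+C/n$.

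Let $T^\circ$ be $T$ with the first observation's summand removed. It is independent of $z_1$, and each of its blocks differs from that of $T$ by at most $Cn^{-1/6}$. Since $E\varphi_w=0$,
$$E[S'G(T)]=\sqrt n\,E[\varphi_w(z_1)'\{G(T)-G(T^\circ)\}].$$
A Taylor expansion at $T^\circ$ and (24) show that this equals
$$\sum_j\operatorname{tr}\{E[\nabla_jG(T^\circ)]\,E[g_{h_j}\varphi_w']\}+O\Big(n^{-1/2}\sum_jE|g_{h_j}|^2\;E\Gamma(T^\circ)\Big).$$
By Lemma B.4 (i), $E[g_{h_j}\varphi_w']=I_k+O(\gamma_n(r_2))$ and $\sum_jE|g_{h_j}|^2\le Cn^{1/3}\log n$. Using (24) again to replace $T^\circ$ by $T$, we obtain
$$|E[S'G(T)]-E\operatorname{div}G(T)|\le C\{\gamma_n(r_2)+n^{-1/6}\log n\}\,E\Gamma(T).$$
The lemma follows for any positive $\eta<\min\{\eta_0,\,1/6,\,1/(2r_2+1)\}$. ∎
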